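\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pc}{\mathcal P_c(\R^d)}
\newcommand{\Pt}{\mathcal P_2(\R^d)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\OT}{\operatorname{OT}_{\eps}}
\newcommand{\OTb}{\overline{\operatorname{OT}}_{\eps}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\title{The Sharp Long-Time Error Rate of the Sinkhorn\\ Wasserstein Gradient Flow for Regular Targets}
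\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how regularity of the target affects the long-time error of the Wasserstein gradient flow of the Sinkhorn divergence. For compactly supported laws $q_0,p$ with $q_0\ll\mathcal L^d$, Feng proved that $\limsup_{t\to\infty}W_2^2(q_t,p)<5.013\,\eps d$. Under the same hypotheses we prove a bound that adapts to $p$ and is uniform in $q_0$. It is $o(\eps)$ for every absolutely continuous target, and $O(\eps/\log(1/\eps))$ if the target density has any positive order of smoothness in $L^1$. In every dimension $d\ge3$ the latter rate is optimal in the worst case, even over strongly log-concave targets with any fixed number of bounded derivatives. For targets with finite Fisher information $J(p)$, we also show that the limiting energy is at most $\eps^2J(p)$, and that adding Gaussian noise of variance $\eps$ to the output reduces the squared error to at most $5\eps^2J(p)$.
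\end{abstract}

\section{Introduction}

Several recent generative models~\cite{wflow,he} move a law $q_t$ toward a target $p$ along the Wasserstein gradient flow of the Sinkhorn divergence $S_\eps(\cdot,p)$. The accuracy of this flow is measured by the distance that remains between $q_t$ and $p$ at large times.

The energy is only semiconvex along geodesics~\cite{ccl}, so the general theory~\cite{ags} does not control this distance. Feng~\cite{feng} showed by an entropy argument that, for compactly supported $q_0$ and $p$ with $q_0$ absolutely continuous,
\begin{equation}
\limsup_{t\to\infty}W_2^2(q_t,p)<5.013\,\eps d,
\label{eq:feng}
\end{equation}
and that the constant becomes $1$ after averaging in time. The quantity $\eps d$ is the size of the blur in an entropic plan. The bound is therefore the same for a fractal target and for a smooth one, although the debiasing in $S_\eps$ is designed to cancel this blur for smooth laws.

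We ask whether regularity of the target lowers the order of the error, and by how much. We show that the error is $o(\eps)$ as soon as $p$ has a density. If the density has any positive order of smoothness, for instance if it is H\"older continuous or of bounded variation, then
\[
\limsup_{t\to\infty}W_2^2(q_t,p)=O\Bigl(\frac{\eps}{\log(1/\eps)}\Bigr)
\]
uniformly in $q_0$. For $d\ge3$, no bound on finitely many derivatives of $p$ improves this rate: the flow can be trapped near a lattice of mesh comparable to $\sqrt{\eps/\log(1/\eps)}$. The remaining error lies below the scale $\sqrt\eps$. For targets with finite Fisher information, one Gaussian convolution of the output reduces it to $O(\eps^2)$.

\subsection{Related work}

Feydy et al.~\cite{feydy} proved that the Sinkhorn divergence is positive definite and convex under mixtures. Carlier, Chizat, and Laborde~\cite{ccl} constructed its gradient flow on compact domains and asked whether it converges. Han et al.~\cite{wflow} proved well-posedness for compactly supported laws on $\R^d$, and Hardion and Lacombe~\cite{hl} proved convergence between Gaussian laws when the initial law is nonsingular.

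The closest work is that of Feng~\cite{feng}. Our upper bounds start from the lemma in that paper on the time-averaged divergence of the velocity, and use~\eqref{eq:feng} as an a priori estimate. The proof of~\eqref{eq:feng} bounds the mean squared displacement of the self-plan by $\eps d$. We keep the deficit in that inequality, which is a Fisher information.

Fisher information is known to govern the small-$\eps$ expansion of entropic transport between two fixed regular laws; see Conforti and Tamanini~\cite{ct}, Chizat et al.~\cite{chizat}, Malamut and Sylvestre~\cite{ms}, and, for equal marginals, Agarwal et al.~\cite{ahmp}. The identities behind Lemmas~\ref{lem:cross} and~\ref{lem:self} are forms of the conserved energy of the Schr\"odinger bridge studied in~\cite{ct}. We need estimates that assume nothing about one of the two laws, because $q_t$ can concentrate on finitely many points. Lemma~\ref{lem:shadow} uses the shadow couplings of Eckstein and Nutz~\cite{en}.

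Band-limited kernels and logarithmic rates are standard in Wasserstein deconvolution~\cite{dm,nguyen}. Theorem~\ref{thm:deconv} is a version of that method for $W_2$ whose constants involve no moments. Stable spurious equilibria were recently constructed for the sliced Wasserstein loss~\cite{sw}. Our lower bound requires more than the existence of such an equilibrium, since it must stay as far from the target as the upper bound permits while the target stays in a fixed smoothness class.

\section{Notation}

The sets $\Pt$ and $\Pc$ consist of the probability measures with finite second moment and with compact support, respectively. We identify an absolutely continuous measure with its density. The closed ball of radius $R$ about the origin is $B_R$, the density of $\mathcal N(0,sI_d)$ is $\gamma_s$, and $\log_+=\max\{\log,0\}$. The letter $C$ denotes a universal constant that may change between occurrences. The Fourier transform is $\widehat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$.

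We write $I(X;Y)$ for mutual information and $h(\nu)=-\int\nu\log\nu$ for differential entropy. The Fisher information is $J(\nu)=\int\norm{\nabla\log\nu}^2d\nu=4\int\norm{\nabla\sqrt\nu}^2$ if $\sqrt\nu\in H^1(\R^d)$, and $J(\nu)=\infty$ otherwise.

We use the following standard facts. The function $W_2^2$ is jointly convex, so convolution with a probability measure does not increase $W_2$. For a probability density $\nu=f\gamma_s(\cdot-x)$, the inequalities of Talagrand~\cite{talagrand} and Gross~\cite{gross} give
\begin{equation}
W_2^2\bigl(\nu,\gamma_s(\cdot-x)\bigr)\le2s\KL\bigl(\nu\Vert\gamma_s(\cdot-x)\bigr)\le s^2\int\norm{\nabla\log f}^2d\nu.
\label{eq:lsi}
\end{equation}
If $\mu,\nu\in\Pt$ have densities and $J(\nu)<\infty$, then $h(\nu)$ is finite and
\begin{equation}
h(\mu)-h(\nu)\le\sqrt{J(\nu)}\,W_2(\mu,\nu),
\qquad
W_2(\nu,\nu*\gamma_s)\le\frac s2\sqrt{J(\nu)}.
\label{eq:hwi}
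\end{equation}
These are the HWI inequality and the speed bound for the heat flow~\cite{ov,ags}.

\section{Problem setup and main result}

We use the normalization of~\cite{feng}. For $\mu,\nu\in\Pc$ and $\eps>0$, let
\begin{align*}
\OT(\mu,\nu)&=\min_{\pi\in\Pi(\mu,\nu)}\Bigl\{\frac12\int\norm{x-y}^2d\pi+\eps\KL(\pi\Vert\mu\otimes\nu)\Bigr\},\\
S_\eps(\mu,\nu)&=\OT(\mu,\nu)-\tfrac12\OT(\mu,\mu)-\tfrac12\OT(\nu,\nu),
\end{align*}
where $\Pi(\mu,\nu)$ is the set of couplings. The minimizer $\pi^\eps_{\mu,\nu}$ is the only coupling of the form
\begin{equation}
\exp\Bigl(\frac{u(x)+v(y)-\norm{x-y}^2/2}{\eps}\Bigr)\mu(dx)\nu(dy)
\label{eq:gibbs}
\end{equation}
with $u,v$ bounded on the supports. The potential $u=u_{\mu,\nu}$ is extended smoothly to $\R^d$ by $e^{-u(x)/\eps}=\int e^{(v(y)-\norm{x-y}^2/2)/\eps}\nu(dy)$, and $v$ is extended symmetrically. Put
\[
T_{\mu,\nu}(x)=\int y\,\pi^\eps_{\mu,\nu}(dy\mid x)=x-\nabla u_{\mu,\nu}(x),
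\qquad
Q_\eps(\mu,\nu)=\int\norm{x-y}^2d\pi^\eps_{\mu,\nu}.
\]
The Sinkhorn flow is the solution of
\begin{equation}
\partial_tq_t+\nabla\cdot(q_tV_{q_t,p})=0,\qquad V_{\mu,p}=T_{\mu,p}-T_{\mu,\mu}.
\label{eq:flow}
\end{equation}

We measure the roughness of $p$ at the scale $\sqrt\eps$ by
\[
\omega_\eps(p)=\frac1{\eps d}\inf_{\nu\in\Pc}\bigl\{W_2^2(p,\nu)+\eps^2J(\nu)\bigr\}.
\]
This number is finite by mollification and positive by the Cram\'er--Rao inequality. Taking $\nu=p$ gives $\omega_\eps(p)\le\eps J(p)/d$.

\begin{theorem}[Target-dependent bias]\label{thm:main}
Let $d\ge1$, $\eps>0$, and $q_0,p\in\Pc$ with $q_0\ll\mathcal L^d$. The solution of~\eqref{eq:flow} satisfies
\begin{equation}
\limsup_{t\to\infty}W_2^2(q_t,p)\le\frac{C\,\eps d}{1+d^{-1}\log_+\bigl(1/\omega_\eps(p)\bigr)},
\label{eq:main}
\end{equation}
where $C$ is universal. If $J(p)<\infty$, then also
\begin{equation}
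\lim_{t\to\infty}S_\eps(q_t,p)\le\eps^2J(p),
\qquad
\limsup_{t\to\infty}W_2^2(q_t*\gamma_\eps,p)\le5\eps^2J(p).
\label{eq:second-order}
\end{equation}
\end{theorem}

Let $\mathcal E_\eps(p)$ be the supremum of $\limsup_{t\to\infty}W_2^2(q_t,p)$ over all absolutely continuous $q_0\in\Pc$.

\begin{corollary}[Targets with a density]\label{cor:rates}
If $p\in\Pc$ has a density, then $\mathcal E_\eps(p)=o(\eps)$ as $\eps\to0$. Suppose in addition that, for some $s\in(0,1]$ and $M_0<\infty$,
\begin{equation}
\norm{p(\cdot+z)-p}_{L^1}\le M_0\norm z^s\qquad\text{for all }z\in\R^d.
\label{eq:besov}
\end{equation}
Then, for all $\eps\le\eps_0(s,M_0)$,
\[
\mathcal E_\eps(p)\le\frac{Cd^2}{s}\,\frac{\eps}{\log(1/\eps)}.
\]
\end{corollary}

\begin{theorem}[Sharpness]\label{thm:lower}
Fix integers $d\ge3$ and $m\ge2$. For every sufficiently small $\eps$ there are probability densities $q_0,p\in C_c^\infty(\R^d)$ such that $p(x)e^{\norm x^2/4}$ is log-concave,
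\[
J(p)\le d+1,\qquad\norm{p-\gamma_1}_{C^m(\R^d)}\le\eps^m,
\]
and the solution of~\eqref{eq:flow} satisfies
\[
\inf_{t\ge0}W_2^2(q_t,p)\ge\frac{d}{8000\,m}\,\frac{\eps}{\log(1/\eps)}.
\]
\end{theorem}

A target with finite Fisher information satisfies~\eqref{eq:besov} with $s=1$ and $M_0=\sqrt{J(p)}$. Dilation by a factor $a$ maps flows with parameter $\eps$ to flows with parameter $a^2\eps$, and divides $J$ by $a^2$. Hence, for fixed $d\ge3$ and $J_0>0$,
\[
\sup_{p\in\Pc,\ J(p)\le J_0}\mathcal E_\eps(p)\asymp\frac{\eps}{\log(1/\eps)}\qquad(\eps\to0).
\]

\begin{remark}[Scope of the results]
The bound~\eqref{eq:main} has the same hypotheses as~\eqref{eq:feng}. In particular, $q_0$ may depend on $\eps$, and $p$ needs neither a lower bound nor a connected support. Since $\omega_\eps(p')\le2\omega_\eps(p)+2W_2^2(p,p')/(\eps d)$, the gain persists for fine discretizations $p'$ of a density. When $\omega_\eps(p)$ is not small, \eqref{eq:main} only recovers the order $\eps d$, and we do not improve the numerical constant in~\eqref{eq:feng}. Theorem~\ref{thm:lower} is a worst-case statement: its target, including the radius of the support, depends on $\eps$. The upper and lower bounds match in $\eps$, but differ by a factor of $d$.
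\end{remark}

\section{Well-posedness and energy dissipation}

We collect the known properties of the flow that we use. Write $V_t=V_{q_t,p}$.

\begin{proposition}\label{prop:known}
Let all measures below belong to $\Pc$.
\begin{enumerate}
\item[(a)] \textup{\cite[Theorem~4.2, Lemma~4.3]{feng}.} Equation~\eqref{eq:flow} has a unique solution whose support is bounded on bounded time intervals. It is $q_t=(X_t)_\#q_0$, where $X_t$ is the flow of the continuous, spatially Lipschitz field $V_t$. Moreover,
\[
0\le S_\eps(q_T,p)=S_\eps(q_0,p)-\int_0^T\norm{V_t}_{L^2(q_t)}^2dt.
\]
\item[(b)] \textup{\cite[Lemma~4.1, Proposition~5.2]{feng}.} If $(X,Y)\sim\pi^\eps_{\mu,\nu}$, then $\eps DT_{\mu,\nu}(x)=\Cov(Y\mid X=x)$. Also $Q_\eps(\mu,\mu)\le\eps d$.
\item[(c)] \textup{\cite[Theorem~3.1, Lemma~6.2]{feng}.} If $q_0\ll\mathcal L^d$, then~\eqref{eq:feng} holds and
\[
\limsup_{T\to\infty}\frac1T\int_0^T\!\!\int\nabla\cdot V_t\,dq_t\,dt\le0.
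\]
\item[(d)] \textup{\cite[Theorem~1, Proposition~2]{feydy}, \cite[Lemma~B.6]{wflow}.} Let $B\supseteq\supp p$ be a closed ball. On probability measures supported in $B$, the maps $\mu\mapsto S_\eps(\mu,p)$ and $\mu\mapsto V_{\mu,p}\in C(B;\R^d)$ are $W_2$-continuous, and
\[
S_\eps(\mu,p)\ge S_\eps(q,p)+\int(u_{q,p}-u_{q,q})\,d(\mu-q).
\]
\end{enumerate}
\end{proposition}

By (a), the energy decreases to a limit $S_\infty$. It therefore suffices to bound the energy along a sequence of times, which the next lemma supplies. The lemma is implicit in~\cite[Section~6.1]{feng}.

\begin{lemma}\label{lem:times}
If $q_0\ll\mathcal L^d$, then $\liminf_{t\to\infty}\bigl[Q_\eps(q_t,p)-Q_\eps(q_t,q_t)\bigr]\le0$.
\end{lemma}

\begin{proof}
The bias--variance decomposition and Proposition~\ref{prop:known}(b) give
\[
Q_\eps(\mu,\nu)=\eps\int\nabla\cdot T_{\mu,\nu}\,d\mu+\norm{T_{\mu,\nu}-\mathrm{id}}_{L^2(\mu)}^2.
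\]
Subtract the identities for $(q_t,p)$ and $(q_t,q_t)$. Since $\norm{T_{q_t,q_t}-\mathrm{id}}^2_{L^2(q_t)}\le Q_\eps(q_t,q_t)\le\eps d$,
\[
Q_\eps(q_t,p)-Q_\eps(q_t,q_t)\le\eps\int\nabla\cdot V_t\,dq_t+\norm{V_t}^2_{L^2(q_t)}+2\sqrt{\eps d}\,\norm{V_t}_{L^2(q_t)}.
\]
The time averages of the last two terms tend to zero by Proposition~\ref{prop:known}(a) and Cauchy--Schwarz. Part (c) controls the time average of the first term.
\end{proof}

\section{Additional auxiliary results}

\subsection{Cross-plan and self-plan estimates}

Set $\OTb=\OT+\frac{\eps d}2\log(2\pi\eps)$. Replacing $\OT$ by $\OTb$ does not change $S_\eps$. For $\mu,\nu\in\Pc$ with $J(\nu)<\infty$, define
\begin{equation}
K_\eps(\mu,\nu):=2\OTb(\mu,\nu)-2\eps h(\nu)
=2\eps\min_{\pi\in\Pi(\mu,\nu)}\int\KL\bigl(\pi(\cdot\mid x)\Vert\gamma_\eps(\cdot-x)\bigr)\mu(dx)\ge0.
\label{eq:K}
\end{equation}
The second equality is the usual Schr\"odinger form of the problem. It follows from $I(X;Y)=h(Y)-h(Y\mid X)$, and the minimizer is $\pi^\eps_{\mu,\nu}$.

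\begin{lemma}\label{lem:cross}
If $\mu,\nu\in\Pc$ and $J(\nu)<\infty$, then
\[
W_2^2(\mu*\gamma_\eps,\nu)\le K_\eps(\mu,\nu)\le2\bigl(Q_\eps(\mu,\nu)-\eps d\bigr)+\eps^2J(\nu).
\]
\end{lemma}

\begin{proof}
Let $(X,Y)\sim\pi^\eps_{\mu,\nu}$. Given $X=x$, the density of $Y$ is proportional to $e^{v/\eps}\nu\,\gamma_\eps(\cdot-x)$. Apply~\eqref{eq:lsi}, integrate in $x$, and use convexity of $W_2^2$:
\[
W_2^2(\mu*\gamma_\eps,\nu)\le K_\eps(\mu,\nu)\le\int\norm{\nabla v+\eps\nabla\log\nu}^2d\nu.
\]
Taking the Laplacian of $e^{-v(y)/\eps}=\int e^{(u(x)-\norm{x-y}^2/2)/\eps}\mu(dx)$ gives
\[
\E\bigl[\norm{X-Y}^2\mid Y=y\bigr]-\eps d=\norm{\nabla v(y)}^2-\eps\Delta v(y).
\]
The density $\nu$ belongs to $W^{1,1}(\R^d)$ and has compact support, so integration by parts yields
\[
Q_\eps(\mu,\nu)-\eps d=\int\nabla v\cdot(\nabla v+\eps\nabla\log\nu)\,d\nu.
\]
Now use $\norm{a+b}^2\le2a\cdot(a+b)+\norm b^2$ with $a=\nabla v$ and $b=\eps\nabla\log\nu$.
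\end{proof}

The law $\mu$ need not have a density. The midpoint $\rho$ of its own Schr\"odinger bridge serves as a regular substitute.

\begin{lemma}\label{lem:self}
Let $\mu\in\Pc$ and $r_\mu=(\eps d-Q_\eps(\mu,\mu))^{1/2}$. There is a density $\rho\in\Pt$ such that
\[
\eps^2J(\rho)=4r_\mu^2,\qquad W_2(\rho,\mu*\gamma_\eps)\le r_\mu,\qquad
\eps h(\rho)\le\OTb(\mu,\mu)\le\eps h(\mu*\gamma_{\eps/2}).
\]
\end{lemma}

\begin{proof}
By symmetry, the self-plan is $\gamma_\eps(x-z)\alpha(dx)\alpha(dz)$ with $\alpha=e^f\mu$ and $f$ continuous. Thus $\OTb(\mu,\mu)=2\eps\int f\,d\mu$. Put $\psi=\gamma_{\eps/2}*\alpha$ and $\rho=\psi^2$.

Let $(X,Z)$ have the law of the self-plan, and let $U=(X+Z)/2+N$ with $N\sim\gamma_{\eps/4}$ independent. The law of $(X,U,Z)$ is
\[
\gamma_{\eps/2}(y-x)\gamma_{\eps/2}(y-z)\,\alpha(dx)\,dy\,\alpha(dz).
\]
Hence $U\sim\rho$, the variables $X,Z$ are independent and identically distributed given $U$, and $\E[X-U\mid U]=\frac\eps4\nabla\log\rho(U)$. It follows that
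\[
\frac{\eps^2}{16}J(\rho)=\E[(X-U)\cdot(Z-U)]=\E\norm N^2-\frac14\E\norm{X-Z}^2=\frac{r_\mu^2}4.
\]

Given $X=x$, the density of $U$ is $e^{f(x)}\psi\,\gamma_{\eps/2}(\cdot-x)$. Applying~\eqref{eq:lsi} and integrating in $x$ gives
\[
W_2^2(\rho,\mu*\gamma_{\eps/2})\le\eps\Bigl(\int f\,d\mu-\frac12h(\rho)\Bigr)\le\frac{\eps^2}{16}J(\rho)=\frac{r_\mu^2}4.
\]
In particular $\eps h(\rho)\le\OTb(\mu,\mu)$. By~\eqref{eq:hwi},
\[
W_2(\rho,\mu*\gamma_\eps)\le W_2(\rho,\rho*\gamma_{\eps/2})+W_2(\rho,\mu*\gamma_{\eps/2})\le\frac{r_\mu}2+\frac{r_\mu}2.
\]

Finally, let $U'=X+N'$ with $N'\sim\gamma_{\eps/2}$ independent, and let $\rho'=\mu*\gamma_{\eps/2}$ be its density. Then $\E[e^{f(X)}\mid U']=(\psi/\rho')(U')$, and Jensen's inequality gives
\[
\int f\,d\mu\le\int\rho'\log\frac\psi{\rho'}=\frac12h(\rho')-\frac12\KL(\rho'\Vert\rho)\le\frac12h(\rho').\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:two-sided}
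If $\mu,\nu\in\Pc$ and $J(\nu)<\infty$, then
\begin{gather}
S_\eps(\mu,\nu)\le K_\eps(\mu,\nu)+2r_\mu^2\le2\bigl(Q_\eps(\mu,\nu)-Q_\eps(\mu,\mu)\bigr)+\eps^2J(\nu),\label{eq:S-upper}\\
W_2^2(\mu*\gamma_\eps,\nu)\le3S_\eps(\mu,\nu)+2\eps^2J(\nu).\label{eq:S-lower}
\end{gather}
\end{proposition}

\begin{proof}
Write $K=K_\eps(\mu,\nu)$ and $W=W_2(\mu*\gamma_\eps,\nu)\le\sqrt K$. By definition,
\begin{equation}
2S_\eps(\mu,\nu)=K+\bigl[\eps h(\nu)-\OTb(\mu,\mu)\bigr]+\bigl[\eps h(\nu)-\OTb(\nu,\nu)\bigr].
\label{eq:S-split}
\end{equation}
The second bracket is nonpositive by~\eqref{eq:K}. By Lemma~\ref{lem:self} and~\eqref{eq:hwi}, the first is at most
\[
\eps\bigl(h(\nu)-h(\rho)\bigr)\le2r_\mu W_2(\nu,\rho)\le2r_\mu(\sqrt K+r_\mu)\le K+3r_\mu^2.
\]
This gives the first inequality in~\eqref{eq:S-upper}. The second is Lemma~\ref{lem:cross}.

For~\eqref{eq:S-lower}, insert the upper bound of Lemma~\ref{lem:self} for both self-costs in~\eqref{eq:S-split}. Since $h(\mu*\gamma_{\eps/2})\le h(\mu*\gamma_\eps)$, the inequalities~\eqref{eq:hwi} give
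\[
2S_\eps(\mu,\nu)\ge W^2-\eps\sqrt{J(\nu)}\,W-\frac{\eps^2}4J(\nu)\ge\frac34W^2-\frac54\eps^2J(\nu).\qedhere
\]
\end{proof}

\subsection{Approximation of the target}

To treat targets with infinite Fisher information, we replace $p$ by a nearby regular law. The displacement $Q_\eps$ is stable under this replacement if we also lower $\eps$ slightly.

\begin{lemma}\label{lem:shadow}
Let $\mu,\nu,\nu'\in\Pc$ and $w=W_2(\nu,\nu')$. For $0<\eps'<\eps$,
\begin{equation}
Q_{\eps'}(\mu,\nu')^{1/2}\le Q_\eps(\mu,\nu)^{1/2}+\frac{\eps+\eps'}{\eps-\eps'}\,w.
\label{eq:Q-stable}
\end{equation}
If $W_2(\mu,\nu)\le3\sqrt{\eps d}$ and $w\le\sqrt{\eps d}$, then
\begin{equation}
|S_\eps(\mu,\nu)-S_\eps(\mu,\nu')|\le30\,w\sqrt{\eps d}.
\label{eq:S-stable}
\end{equation}
\end{lemma}

\begin{proof}
Let $a^2$ and $I$ be the mean squared displacement and the mutual information of $\pi^\eps_{\mu,\nu}$. Let $a'^2$ and $I'$ be those of $\pi^{\eps'}_{\mu,\nu'}$. Take $(X,Y)\sim\pi^\eps_{\mu,\nu}$, and draw $Y'$ conditionally independently of $X$ given $Y$ so that $(Y,Y')$ is $W_2$-optimal for $\nu,\nu'$. Then
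\begin{equation}
\E\norm{X-Y'}^2\le(a+w)^2,\qquad I(X;Y')\le I.
\label{eq:shadow}
\end{equation}
Using this coupling as a competitor, and then reversing the roles, we get
\[
\frac{a'^2}{2\eps'}+I'\le\frac{(a+w)^2}{2\eps'}+I,
\qquad
\frac{a^2}{2\eps}+I\le\frac{(a'+w)^2}{2\eps}+I'.
\]
Add these and cancel the factor $a+a'+w$, which we may assume positive. The result is $\eps(a'-a-w)\le\eps'(a'-a+w)$, which is~\eqref{eq:Q-stable}.

Let $\mu_1,\mu_2\in\{\mu,\nu,\nu'\}$. Apply~\eqref{eq:Q-stable} with parameters $2\eps$ and $\eps$, starting from the self-plan of $\mu_1$:
\[
Q_\eps(\mu_1,\mu_2)^{1/2}\le\sqrt{2\eps d}+3W_2(\mu_1,\mu_2)\le14\sqrt{\eps d}.
\]
By~\eqref{eq:shadow}, exchanging $\nu$ and $\nu'$ in one argument of $\OT$ therefore changes its value by at most $14w\sqrt{\eps d}+w^2/2\le15w\sqrt{\eps d}$. Passing from $S_\eps(\mu,\nu)$ to $S_\eps(\mu,\nu')$ takes one exchange with weight $1$ and two with weight $1/2$.
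\end{proof}

\begin{lemma}\label{lem:modulus}
Let $p\in\Pc$ have a density, and let $\tau=\sup_{\norm z\le\sqrt\eps}\norm{p(\cdot+z)-p}_{L^1}$. Then $\omega_\eps(p)\le C\tau^{1/4}$.
\end{lemma}

\begin{proof}
Let $Y\sim p$, and let $\xi$ be independent of $Y$ with independent coordinates of density $\zeta(t)\propto(1-t^2)_+^4$. For $0<a\le\sqrt\eps$, the law $\nu$ of $Y+a\xi$ satisfies $W_2^2(p,\nu)\le a^2d$ and
\[
a\,\partial_i\nu(y)=\int p(y-az)\,\partial_i\zeta^{\otimes d}(z)\,dz.
\]
Thus $A_i:=a\,\partial_i\log\nu(Y+a\xi)$ equals $\E[(\zeta'/\zeta)(\xi_i)\mid Y+a\xi]$, and $\E|A_i|^3\le\int|\zeta'|^3\zeta^{-2}\le C$. Since $\int\zeta'=0$, we may subtract $p(y-az+az_ie_i)$ from $p(y-az)$ in the integral. This gives $\E|A_i|=a\norm{\partial_i\nu}_{L^1}\le C\tau$. By Cauchy--Schwarz, $\E A_i^2\le C\sqrt\tau$, so
\[
\omega_\eps(p)\le\frac{a^2}\eps+\frac{C\eps\sqrt\tau}{a^2}.
\]
Since $0<\tau\le2$, we may take $a^2=\eps(\tau/2)^{1/4}$.
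\end{proof}

\section{Main proof and lemmas}

\subsection{Limiting energy and smoothed transport bound}

\begin{proposition}\label{prop:smoothed}
Under the hypotheses of Theorem~\ref{thm:main}, if $\omega=\omega_\eps(p)<1$, then
\[
S_\infty+\limsup_{t\to\infty}W_2^2(q_t*\gamma_\eps,p*\gamma_\eps)\le C\omega^{1/4}\eps d.
\]
\end{proposition}

\begin{proof}
Fix $\delta\in(\omega^{1/4},1)$, and choose $\nu\in\Pc$ with $W_2^2(p,\nu)+\eps^2J(\nu)\le\delta^4\eps d$. By~\eqref{eq:feng} and~\eqref{eq:S-stable}, there is $t_0$ such that
\begin{equation}
|S_\eps(q_t,p)-S_\eps(q_t,\nu)|\le30\delta^2\eps d\qquad(t\ge t_0).
\label{eq:switch}
\end{equation}
Lemma~\ref{lem:times} provides $t_1\ge t_0$ for which $\mu=q_{t_1}$ satisfies
\[
Q_\eps(\mu,p)\le\eps d-r_\mu^2+\delta\eps d\le2\eps d.
\]
Put $\eps'=\eps/(1+\delta)$. Then $(\eps+\eps')/(\eps-\eps')\le3/\delta$, and~\eqref{eq:Q-stable} gives
\[
Q_{\eps'}(\mu,\nu)\le\bigl(Q_\eps(\mu,p)^{1/2}+3\delta\sqrt{\eps d}\bigr)^2\le\eps'd-r_\mu^2+C\delta\eps d.
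\]
Here $r_\mu$ is still defined with the parameter $\eps$. Lemma~\ref{lem:cross}, applied with the parameter $\eps'$, yields $K_{\eps'}(\mu,\nu)+2r_\mu^2\le C\delta\eps d$. Since $\gamma_{\eps'}\le(1+\delta)^{d/2}\gamma_\eps$, formula~\eqref{eq:K} implies
\[
K_\eps(\mu,\nu)\le(1+\delta)K_{\eps'}(\mu,\nu)+\eps d\log(1+\delta).
\]
Hence $S_\eps(\mu,\nu)\le C\delta\eps d$ by~\eqref{eq:S-upper}.

By~\eqref{eq:switch} and monotonicity of the energy, both $S_\eps(q_t,p)$ and $S_\eps(q_t,\nu)$ are at most $C\delta\eps d$ for all $t\ge t_1$. For these times, \eqref{eq:S-lower} gives $W_2^2(q_t*\gamma_\eps,\nu)\le C\delta\eps d$. Also, by~\eqref{eq:hwi},
\[
W_2(\nu,p*\gamma_\eps)\le\frac\eps2\sqrt{J(\nu)}+W_2(\nu,p)\le2\delta^2\sqrt{\eps d}.
\]
Apply the triangle inequality and let $\delta\downarrow\omega^{1/4}$.
\end{proof}

\subsection{A Wasserstein upper bound via deconvolution}

We now remove the Gaussian smoothing.

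\begin{theorem}\label{thm:deconv}
There is a universal constant $C_0\ge1$ such that, for all $\mu,\nu\in\Pt$ and $L\ge1$,
\[
W_2(\mu,\nu)\le\frac{C_0\sqrt{\eps d}}L+e^{C_0L^2d}\,W_2(\mu*\gamma_\eps,\nu*\gamma_\eps).
\]
\end{theorem}

\begin{proof}
By dilation we may assume $\eps=1$.

\medskip\noindent\textbf{Step 1. Write a narrow kernel as a signed Gaussian mixture.}\\
On $\R$, let $w(t)=(1+|t|)^{-4}$, so that $w*w\le Cw$ and $\gamma_1\le Cw$. Let $k_1$ be the probability density proportional to the convolution of $w$ with $(\sin(t/4)/t)^4$. Then $w/C\le k_1\le Cw$ and $\supp\widehat{k_1}\subseteq[-1,1]$. The density $k_L(t)=Lk_1(Lt)$ has second moment at most $C/L^2$, and $w/(CL^3)\le k_L\le CLw$.

Fix an even function $\zeta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and define $f$ by $\widehat f(\xi)=e^{\xi^2/2}\zeta(\xi/L)$. Four integrations by parts give $|f|\le e^{CL^2}w$. Therefore $g_L=f*k_L$ satisfies $\gamma_1*g_L=k_L$ and $\gamma_1*|g_L|\le e^{CL^2}k_L$. The tensor powers $k=k_L^{\otimes d}$ and $g=g_L^{\otimes d}$ thus satisfy
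\begin{equation}
\gamma_1*g=k,\qquad\gamma_1*|g|\le Ak,\qquad\int\norm x^2k(x)\,dx\le\frac{Cd}{L^2},
\label{eq:kernel}
\end{equation}
where $A=e^{CL^2d}\ge1$. Integrating the second relation gives $\norm g_{L^1}\le A$.

\medskip\noindent\textbf{Step 2. Transport the signed mixture in small increments.}\\
Put $\tilde\mu=\mu*\gamma_1$, $\tilde\nu=\nu*\gamma_1$, $\Delta=W_2(\tilde\mu,\tilde\nu)$, and $\mu_s=(1-s)\mu*k+s\,\nu*k$. Write $g=g_+-g_-$, and define the positive measures
\[
a=\tilde\mu*g_++\tilde\nu*g_-,\qquad b=\tilde\nu*g_++\tilde\mu*g_-.
\]
Then $\mu_1-\mu_0=b-a$. Integrating translates of an optimal coupling of $\tilde\mu,\tilde\nu$ against $g_+$, and translates of its reverse against $g_-$, transports $a$ to $b$ with quadratic cost at most $A\Delta^2$. By~\eqref{eq:kernel},
\[
a\le A(\mu_0+\mu_1)\le16A\mu_s\qquad\text{for }\tfrac1{16}\le s\le\tfrac{15}{16}.
\]
Divide this interval into $n=\lceil14A\rceil$ steps of length $\tau=7/(8n)\le1/(16A)$. To pass from $\mu_s$ to $\mu_{s+\tau}$, leave the positive measure $\mu_s-\tau a$ in place and transport $\tau a$ to $\tau b$. Each step has $W_2$-length at most $\sqrt{\tau A}\,\Delta\le\Delta/4$. Hence $W_2(\mu_{1/16},\mu_{15/16})\le4A\Delta$.

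\medskip\noindent\textbf{Step 3. Absorb the end intervals.}\\
By convexity of $W_2^2$, each of $W_2(\mu_0,\mu_{1/16})$ and $W_2(\mu_{15/16},\mu_1)$ is at most $\frac14W_2(\mu_0,\mu_1)<\infty$. The triangle inequality then gives $W_2(\mu_0,\mu_1)\le8A\Delta$. Finally, $W_2(\mu,\mu_0)$ and $W_2(\nu,\mu_1)$ are at most $C\sqrt d/L$ by~\eqref{eq:kernel}.
\end{proof}

\subsection{Asymptotic bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\omega=\omega_\eps(p)$, and define $L\ge0$ by $L^2=\log_+(1/\omega)/(16C_0d)$. If $L<1$, the denominator in~\eqref{eq:main} is at most $1+16C_0$, and the bound follows from~\eqref{eq:feng}. If $L\ge1$, then $\omega^{1/8}=e^{-2C_0L^2d}$. Proposition~\ref{prop:smoothed} and Theorem~\ref{thm:deconv} give
\[
\limsup_{t\to\infty}W_2(q_t,p)\le C\sqrt{\eps d}\,\Bigl(\frac1L+e^{-C_0L^2d}\Bigr)\le\frac{C\sqrt{\eps d}}L,
\]
which implies~\eqref{eq:main}.

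If $J(p)<\infty$, apply~\eqref{eq:S-upper} to $(q_t,p)$ along the times given by Lemma~\ref{lem:times}. This shows $S_\infty\le\eps^2J(p)$. The second bound in~\eqref{eq:second-order} then follows from~\eqref{eq:S-lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Translation is continuous in $L^1$, so Lemma~\ref{lem:modulus} gives $\omega_\eps(p)\to0$. Under~\eqref{eq:besov}, it gives $\omega_\eps(p)\le CM_0^{1/4}\eps^{s/8}\le\eps^{s/16}$ for $\eps\le\eps_0(s,M_0)$. Insert these estimates in~\eqref{eq:main}.
\end{proof}

\subsection{Lattice equilibria and the lower bound}

We first show that a discrete equilibrium traps some smooth initial laws if its atoms are nondegenerate minima of the first variation.

\begin{lemma}\label{lem:trap}
Let $p\in\Pc$, let $q=\sum_{i=1}^nw_i\delta_{x_i}$ be a probability measure with distinct atoms, and put $\phi=u_{q,p}-u_{q,q}$. Suppose $\nabla\phi(x_i)=0$ and $D^2\phi(x_i)\succ0$ for all $i$. For every $r>0$ there is a probability density $q_0\in C_c^\infty(\R^d)$ whose flow satisfies $\supp q_t\subseteq\bigcup_i(x_i+B_r)$ for all $t\ge0$.
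\end{lemma}

\begin{proof}
Decrease $r$ so that the balls $x_i+B_r$ are disjoint and $D^2\phi\succeq aI_d$ on them for some $a>0$. Let $\mathcal M$ be the set of probability measures that give mass $w_i$ to the $i$th ball for every $i$. Proposition~\ref{prop:known}(d) gives
\begin{equation}
S_\eps(\mu,p)-S_\eps(q,p)\ge\int\phi\,d(\mu-q)\ge\frac a2W_2^2(\mu,q)\qquad(\mu\in\mathcal M).
\label{eq:barrier}
\end{equation}
Since $V_{q,p}=-\nabla\phi$, we have $(x-x_i)\cdot V_{q,p}(x)\le-ar^2$ when $\norm{x-x_i}=r$. By continuity, there is $\delta>0$ such that $V_{\mu,p}$ points strictly inward on all these spheres whenever $\mu\in\mathcal M$ and $W_2(\mu,q)\le\delta$.

Let $q_0$ be a mollification of $q$ that is supported in the open balls and satisfies $S_\eps(q_0,p)\le S_\eps(q,p)+a\delta^2/2$. Suppose $t$ is the first time at which the compact set $X_t(\supp q_0)$ meets one of the spheres. Then $q_t\in\mathcal M$. Energy dissipation and~\eqref{eq:barrier} give $W_2(q_t,q)\le\delta$, so $V_t$ points strictly inward at the contact point. This is impossible at a first contact.
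\end{proof}

We will place the atoms near a lattice. Gaussian smoothing damps high frequencies much more than low ones. A tiny perturbation of the target can therefore dominate the forces between the atoms, provided its frequencies are shorter than every nonzero vector of the reciprocal lattice. The next lemma shows that such frequencies can create a well near every point of the face-centered cubic lattice.

In $\R^3$, put
\[
a_1=(1,1,1),\quad a_2=(1,-1,-1),\quad a_3=(-1,1,-1),\quad a_4=(-1,-1,1).
\]
These vectors satisfy $\norm{a_j}^2=3$, $a_i\cdot a_j=-1$ for $i\ne j$, $\sum_ja_j=0$, and $\sum_ja_ja_j^\top=4I_3$. Let
\[
\Lambda=\{\lambda\in\R^3:a_j\cdot\lambda\in\pi\mathbb Z\text{ for all }j\}.
\]
The reciprocal lattice $\Lambda^*=\{\xi:\xi\cdot\Lambda\subseteq2\pi\mathbb Z\}$ is generated by $2a_1,2a_2,2a_3$. The three coordinates of an integer combination of the $a_j$ have equal parity, so
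\begin{equation}
\norm\xi^2\ge12\qquad\text{for all }\xi\in\Lambda^*\setminus\{0\}.
\label{eq:gap}
\end{equation}

\begin{lemma}\label{lem:wells}
There are real trigonometric polynomials $f_\eta(z)=\sum_{\norm\xi^2\le11}c_{\eta,\xi}e^{i\xi\cdot z}$, $0<\eta\le1$, with $\sum_\xi|c_{\eta,\xi}|\le C$ and the following property. As $\eta\to0$,
\[
\eta^{-3}f_\eta(\lambda+\eta z)\longrightarrow F_\lambda(z)\quad\text{in }C^2(B_2),\text{ uniformly in }\lambda\in\Lambda.
\]
The polynomials $F_\lambda$ range over a finite set, and each has a critical point $z_\lambda^*$ with $\norm{z_\lambda^*}=\sqrt3$ and $D^2F_\lambda(z_\lambda^*)=4I_3$.
\end{lemma}

\begin{proof}
On $\R^4$, define
\[
P(t)=\sum_{i<j<k}t_it_jt_k+3\sum_{i<j}t_it_j+7\sum_it_i.
\]
Let $s_j(z)=\sin(a_j\cdot z)$ for $j\le3$, let $s_4(z)=-\sin(a_4\cdot z)$, and set $f_\eta(z)=\eta^3P(s(z)/\eta)$. Its coefficients are bounded. Its frequencies are signed sums of one, two, or three distinct vectors $a_j$, so their squared norms lie in $\{3,4,8,11\}$.

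For $\lambda\in\Lambda$ we have $s_j(\lambda+z)=g_j\sin(a_j\cdot z)$ with signs $g_j=g_j(\lambda)$. The stated convergence therefore holds with
\[
F_\lambda(z)=P(g_1a_1\cdot z,\dots,g_4a_4\cdot z).
\]
Since $\sum_ja_j\cdot\lambda=0$, the minus sign in $s_4$ gives $g_1g_2g_3g_4=-1$. Thus one sign $g_l$ is opposite to the other three. At $z_\lambda^*=-g_la_l$, the arguments of $P$ are $t_l=-3$ and $t_j=-1$ for $j\ne l$. At this point, for distinct $i,j\ne l$,
\[
\partial_jP=7-15+7=-1,\quad\partial_lP=3-9+7=1,\quad\partial_{ij}P=-4+3=-1,\quad\partial_{jl}P=-2+3=1.
\]
So $\partial_jP=g_jg_l$ for all $j$, $\partial_{ij}P=-g_ig_j$ for all $i\ne j$, and $\partial_{jj}P=0$. Consequently,
\[
\nabla F_\lambda(z_\lambda^*)=g_l\sum_ja_j=0,
\qquad
D^2F_\lambda(z_\lambda^*)=-\sum_{i\ne j}a_ia_j^\top=\sum_ja_ja_j^\top=4I_3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In Steps 1--4 we work in $\R^3$ with regularization parameter $1$, and build a target close to $\gamma_{1/\eps}$. Step 5 dilates it by $\sqrt\eps$. Throughout, $\eps$ is small in terms of $m$, and implied constants depend only on $m$.

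\medskip\noindent\textbf{Step 1. Choose the parameters and the candidate measures.}\\
Set
\[
\ell^{-2}=100\,m\log(1/\eps),\qquad\eta=e^{-0.02/\ell^2}=\eps^{2m},\qquad\theta=e^{-5.6/\ell^2},\qquad R=\eps^{-2}.
\]
Let $\kappa\in(0,1)$ solve $\kappa^{-1}-\kappa=\eps$. For small $\eps$ we have $\kappa\ge0.99$ and $1-\kappa\ge\eps/3$.

By Lemma~\ref{lem:wells}, there is a universal $r_0>0$ such that each ball $U_\lambda=z_\lambda^*+B_{r_0}$ lies in $B_2$ and $D^2F_\lambda\succeq2I_3$ on $U_\lambda$. Let $\Lambda_R=\{\lambda\in\Lambda:\norm{\ell\lambda}\le R\}$. A \emph{configuration} is a point $(z_\lambda)$ of the finite product $\prod_{\lambda\in\Lambda_R}U_\lambda$. Extend it by $z_\lambda=0$ for $\lambda\notin\Lambda_R$, and put
\[
x_\lambda=\ell(\lambda+\eta z_\lambda),\qquad
\bar\sigma=v_0\ell^3\sum_{\lambda\in\Lambda}\delta_{x_\lambda},\qquad
\sigma=v_0\ell^3\sum_{\lambda\in\Lambda_R}\delta_{x_\lambda},
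\]
where $v_0$ is the covolume of $\Lambda$. The measure $\bar\sigma$ gives mass at most $C$ to every unit ball. All estimates below are uniform over configurations.

Fix a real, even Schwartz function $\psi$ with $\widehat\psi(\xi)=1$ for $\norm\xi^2\le11.6$ and $\widehat\psi(\xi)=0$ for $\norm\xi^2\ge12$. Let $\psi_\ell=\ell^{-3}\psi(\cdot/\ell)$, and define
\[
w(y)=\theta\sum_\xi c_{\eta,\xi}\,e^{\norm\xi^2/(2\kappa\ell^2)}e^{i\xi\cdot y/(\kappa\ell)},
\qquad b=\psi_\ell*\bar\sigma-w.
\]
The real function $w$ is chosen so that
\begin{equation}
(\gamma_\kappa*w)(\kappa x)=\theta f_\eta(x/\ell).
\label{eq:w}
\end{equation}
Since $11/(2\kappa)<5.56$, we have $\norm w_{C^j}=O(\eta^2\ell^{-j})$ for $j\le m$. Poisson summation and~\eqref{eq:gap} give $v_0\sum_\lambda\psi(z-\lambda)=1$ for all $z$. Comparing this with $\psi_\ell*\bar\sigma(y)=v_0\sum_\lambda\psi(y/\ell-\lambda-\eta z_\lambda)$ by the mean value theorem, we obtain
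\begin{equation}
\norm{b-1}_{C^j(\R^3)}=O(\eta\ell^{-j}),\qquad0\le j\le m.
\label{eq:b}
\end{equation}
In particular $b>0$.

Let $\chi_0(t)$ be the mass of $[t,\infty)$ under the probability density on $(0,1)$ proportional to $e^{-1/(s(1-s))}$. This function is smooth, nonincreasing, and log-concave. Hence $\chi(y)=\chi_0(\norm y-R)^2$ is smooth and log-concave, equals $1$ on $B_R$, and vanishes outside $B_{R+1}$. With $G(x)=e^{-(\kappa^{-1}-1)\norm x^2/2}$, define the positive, compactly supported measures
\[
\alpha=G\sigma,\qquad\beta(dy)=G(y)\chi(y)b(y)\,dy.
\]

\medskip\noindent\textbf{Step 2. Estimate their Gaussian convolutions.}\\
Completing the square gives $\gamma_1(x-y)G(y)=H(x)\gamma_\kappa(\kappa x-y)$, where $H(x)=\kappa^{3/2}e^{-(1-\kappa)\norm x^2/2}$. Thus $\gamma_1*\alpha=HN$ and $\gamma_1*\beta=HM$, where
\[
N(x)=(\gamma_\kappa*\sigma)(\kappa x),\qquad M(x)=\bigl(\gamma_\kappa*(\chi b)\bigr)(\kappa x).
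\]
If $x\in B_{R+1}$, then $\kappa x$ is at distance at least $1/(3\eps)-1$ from the complement of $B_R$. Replacing $\sigma$ by $\bar\sigma$ and $\chi b$ by $b$ therefore changes $N$ and $M$ by $O(e^{-1/\eps})$ in $C^m(B_{R+1})$. This error is $O(\theta\eta^5)$, because $\theta\eta^5$ is a fixed power of $\eps$.

Next, let $E=\gamma_\kappa-\gamma_\kappa*\psi_\ell$, so that
\[
\gamma_\kappa*\bar\sigma-\gamma_\kappa*b=E*\bar\sigma+\gamma_\kappa*w.
\]
The transform $\widehat E(\xi)=e^{-\kappa\norm\xi^2/2}(1-\widehat\psi(\ell\xi))$ vanishes for $\norm\xi^2\le11.6/\ell^2$. Each of its derivatives is bounded by a polynomial independent of $\eps$ times $e^{-0.495\norm\xi^2}$, and $0.495\cdot11.6>5.7$. Fourier inversion and four integrations by parts give
\[
\norm{D^jE(x)}=O\bigl(e^{-5.7/\ell^2}(1+\norm x)^{-4}\bigr),\qquad0\le j\le m.
\]
Since $e^{-5.7/\ell^2}=\theta\eta^5$, it follows that $\norm{E*\bar\sigma}_{C^m}=O(\theta\eta^5)$. Together with~\eqref{eq:w} and~\eqref{eq:b}, this proves
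\begin{equation}
N-M=\theta f_\eta(\cdot/\ell)+O(\theta\eta^5),\quad M=1+O(\eta),\quad N=1+O(\eta)\qquad\text{in }C^m(B_{R+1}).
\label{eq:NM}
\end{equation}

\medskip\noindent\textbf{Step 3. Place each atom at the bottom of its well.}\\
Let
\[
\phi=\log\frac{\gamma_1*\alpha}{\gamma_1*\beta}=\log\Bigl(1+\frac{N-M}M\Bigr).
\]
By~\eqref{eq:NM} and Lemma~\ref{lem:wells}, the functions
\[
\Phi_\lambda(z)=\theta^{-1}\eta^{-3}\phi\bigl(\ell(\lambda+\eta z)\bigr)
\]
satisfy $\norm{\Phi_\lambda-F_\lambda}_{C^2(B_2)}\to0$ as $\eps\to0$, uniformly over $\lambda\in\Lambda_R$ and over configurations. For small $\eps$, each $\Phi_\lambda$ therefore has $D^2\Phi_\lambda\succeq I_3$ on $U_\lambda$, and its unique minimizer over $U_\lambda$ is an interior point.

The functions $\Phi_\lambda$ depend continuously on the configuration in the uniform norm, so their unique minimizers do too. Brouwer's theorem, applied to $\prod_{\lambda\in\Lambda_R}U_\lambda$, gives a configuration in which $z_\lambda$ is the minimizer of $\Phi_\lambda$ for every $\lambda\in\Lambda_R$. We fix this configuration. It satisfies
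\begin{equation}
\nabla\phi(x_\lambda)=0,\qquad D^2\phi(x_\lambda)\succ0\qquad(\lambda\in\Lambda_R).
\label{eq:stable}
\end{equation}

\medskip\noindent\textbf{Step 4. Define the equilibrium and the target.}\\
Let $Z=\int\gamma_1*\alpha\,d\alpha$, and set
\[
q=Z^{-1}(\gamma_1*\alpha)\,\alpha,\qquad p=Z^{-1}\bigl(\gamma_1*(e^\phi\alpha)\bigr)\,\beta.
\]
Consider the measures
\[
Z^{-1}\gamma_1(x-y)\,\alpha(dx)\alpha(dy),\qquad Z^{-1}\gamma_1(x-y)e^{\phi(x)}\alpha(dx)\beta(dy).
\]
The first has marginals $(q,q)$. By the definition of $\phi$, the second has marginals $(q,p)$. In particular, $q$ and $p$ are probability measures. Both couplings have the form~\eqref{eq:gibbs}, so they are the optimal plans. Up to additive constants, $u_{q,q}=-\log(\gamma_1*\alpha)$ and $u_{q,p}=-\log(\gamma_1*\beta)$. Hence $u_{q,p}-u_{q,q}$ equals $\phi$ up to a constant. By~\eqref{eq:stable} and Lemma~\ref{lem:trap}, there is a density $q_0\in C_c^\infty(\R^3)$ such that
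\begin{equation}
\supp q_t\subseteq\ell\Lambda+B_{3\ell\eta}\qquad\text{for all }t\ge0.
\label{eq:trapped}
\end{equation}

The density of $p$ is $Z^{-1}GH\chi b\widetilde N$, where $\widetilde N(x)=(\gamma_\kappa*(e^\phi\sigma))(\kappa x)$. By~\eqref{eq:NM}, $e^\phi=1+O(\theta)$ on $\supp\sigma$, so $\widetilde N=N+O(\theta)$ in $C^m$. Using $\kappa^{-1}-\kappa=\eps$, \eqref{eq:b}, and~\eqref{eq:NM}, we conclude that $p\in C_c^\infty(\R^3)$ and
\[
p(x)\propto e^{-\eps\norm x^2/2}\chi(x)\bigl(1+g(x)\bigr),\qquad\norm g_{C^m(B_{R+1})}=O(\eta\ell^{-m}).
\]

\medskip\noindent\textbf{Step 5. Rescale and take products.}\\
Push $p$ and $q_t$ forward by $x\mapsto\sqrt\eps\,x$, keeping the same names. This gives a flow with regularization parameter $\eps$ and target $p\propto\gamma_1\tilde\chi(1+\tilde g)$, where
\[
\norm{\tilde g}_{C^m(\supp\tilde\chi)}=O(\eps^{3m/2}\ell^{-m})=o(\eps^m).
\]
The cutoff $\tilde\chi$ equals $1$ on the ball of radius $\eps^{-3/2}$, and the derivatives of $\sqrt{\tilde\chi}$ up to order $m$ are $O(\eps^{-m/2})$. The Gaussian tail makes its contribution smaller than every power of $\eps$. Therefore
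\[
\norm{p-\gamma_1}_{C^m}+\norm{p-\gamma_1}_{L^1}=o(\eps^m),\qquad J(p)=3+o(1).
\]
Since $\tilde\chi$ is log-concave and $D^2\log(1+\tilde g)=o(1)$ on its support, $p(x)e^{\norm x^2/4}$ is log-concave.

The first coordinate of any $\lambda\in\Lambda$ is $(a_1+a_2)\cdot\lambda/2\in\frac\pi2\mathbb Z$. By~\eqref{eq:trapped}, the function $\varphi(x)=\sin\bigl(2x_1/(\ell\sqrt\eps)\bigr)$ satisfies $|\varphi|\le6\eta$ on $\supp q_t$. On the other hand, $\int\varphi^2dp\to1/2$. For small $\eps$ and every $t\ge0$, we thus have
\[
\frac12\le\norm\varphi_{L^2(p)}-\norm\varphi_{L^2(q_t)}\le\frac2{\ell\sqrt\eps}\,W_2(q_t,p),
\]
and so
\[
W_2^2(q_t,p)\ge\frac{\ell^2\eps}{16}=\frac\eps{1600\,m\log(1/\eps)}.
\]

For general $d\ge3$, take the product of $\lfloor d/3\rfloor\ge d/5$ copies of this example. In each remaining coordinate, let both the initial and the target law have density proportional to $\gamma_1(x)\chi_0(|x|-1/\eps)^2$. By~\eqref{eq:gibbs}, optimal plans between product measures are products. The product of the flows therefore solves~\eqref{eq:flow}, and it is the solution by uniqueness. Both $W_2^2$ and $J$ add over products. The log-concavity and the $o(\eps^m)$ bound in $C^m$ also pass to the product. This proves the theorem.
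\end{proof}

\section{Conclusion}

The order $\eps$ in the long-time error of the Sinkhorn flow is never attained by a fixed target with a density. Any positive order of smoothness gains a factor $\log(1/\eps)$, and for $d\ge3$ no finite order of smoothness gains more in the worst case. For targets with finite Fisher information, both the limiting energy and the squared error after Gaussian smoothing are $O(\eps^2)$.

Our lower bound uses a three-dimensional lattice, and we make no claim of sharpness for $d\le2$. We also leave open the exact dependence on $d$, and whether a similar gain holds for targets supported on smooth submanifolds.

\end{document}
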